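\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\distG}{\mathrm{d}_{\mathcal{G}}}
\newcommand{\Ci}{C_{\mathrm{init}}}
\newcommand{\Cp}{C_{\mathrm{prop}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of Decaying Sensitivity of the Zero Solution\\
for Decoupled Nonlinear Dynamics with Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Gr\"une and Sperl on optimal control problems with decoupled nonlinear dynamics and a positive definite quadratic cost that couples the states along a graph. If the system is exponentially null-controllable and the controls of individual nodes may be switched off, then the optimal response to an initial perturbation of the zero solution at one node decays exponentially with the graph distance. The proof rests on one inequality: the state cost of all nodes at distance at least $k$ is no larger than that of the nodes at distance exactly $k$. It implies the original estimate and improves the decay factor to $\sqrt{1-\mu/M_Q}$, where $\mu$ and $M_Q$ are lower and upper bounds for the quadratic form of the state cost.
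\end{abstract}

\noindent\textbf{Keywords:} optimal control, interconnected nonlinear systems, decaying sensitivity, large-scale systems

\section{Introduction}

Optimal control problems on large networks are usually too big to be solved centrally. Replacing them by local problems is reasonable when a disturbance at one node has little effect on the optimal behavior of remote nodes. Estimates of this kind underlie, for example, the separable approximations of value functions in \citet{SKG26}.

Exponential decay with the graph distance was established for nonlinear programs by \citet{SAZ22}, and for the optimal feedback of networked linear--quadratic problems by \citet{Shin23} and \citet{ZLL23}. Related results concern problems governed by partial differential equations \citep{GSW25} and, under convexity and monotonicity conditions, stochastic network games \citep{CR26}.

The work closest to ours is \citet{GS26}. Their Theorem~2 gives spatial decay around the zero solution for decoupled nonlinear dynamics and quadratic cost, assuming exponential null-controllability. Its proof, the only earlier one we know, introduces a reduced control problem with prescribed boundary trajectories. It bounds the solutions of that problem by Young's inequality and shows that global optimality passes to it. A pigeonhole argument then finds a layer of small norm in each block of consecutive layers, and an induction over blocks and an interpolation between them complete the proof.

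In this paper we replace these steps by one comparison. We switch off the controls beyond distance $k$ from the perturbed node. After the common terms cancel, optimality says that the nodes at distance at least $k$ together cost no more than the nodes at distance exactly $k$. Each layer therefore carries a fixed fraction of the remaining squared norm, which gives geometric decay. No auxiliary control problem is needed, no cross term is estimated, and the resulting rate is better. We work under the hypotheses used in the proof of \citet{GS26}. Two of them, on admissible controls and on matrix bounds in non-Euclidean norms, are implicit there. We state them explicitly and show in Remark~\ref{rem:conv} that the theorem can fail without either one.

Several ingredients are known. The initial cost bound (Lemma~\ref{lem:init}), the decomposition into layers and the use of the zero control as a competitor come from \citet{GS26}. Deriving decay from a bound of a tail by its first layer is the classical hole-filling argument of \citet{Wid71}, which is akin to the proof of Saint-Venant's principle by \citet{Tou65}; see \citet{BD26} for a recent discrete version of that principle. On graphs, \citet[Lemma~3.5]{WNW20} combine this argument with the truncation of a minimizer to show that splines decay. An analogue in time is the bound of the value function by a multiple of the stage cost in \citet{GR08}. Our contribution is the observation that in the present problem an exact cancellation yields the required inequality directly (Lemma~\ref{lem:layer}).

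Section~\ref{sec:setting} describes the setting, Section~\ref{sec:main} states the theorem and Section~\ref{sec:proof} proves it. Section~\ref{sec:example} compares the rates in an example, and Section~\ref{sec:conclusion} concludes.

\section{Setting}\label{sec:setting}

\subsection{Dynamics and Norm Conventions}

Let $\VV=\{1,\dots,s\}$. Each node $i\in\VV$ has a state $x_i\in\R^{n_i}$ and a control $u_i\in\R^{m_i}$, governed by
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x_i,u_i),\qquad f_i(0,0)=0 .
\end{equation}
We stack these into $x\in\R^n$ and $u\in\R^m$. For $\II\subseteq\VV$, the vectors $x_\II$ and $u_\II$ are obtained from $x$ and $u$ by setting all blocks outside $\II$ to zero.

Initial values are taken from a set $\Omega\subseteq\R^n$ containing a neighborhood of $0$. The admissible controls form a set $\UU$ of measurable functions from $[0,\infty)$ to $\R^m$. For $x_0\in\Omega$ and $u\in\UU$, the solution $x(\cdot,x_0,u)$ is assumed to be unique and defined on $[0,\infty)$. Controls may be switched off node by node:
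\begin{equation}\label{eq:off}
u\in\UU,\quad \II\subseteq\VV\quad\Longrightarrow\quad u_\II\in\UU .
\end{equation}
This holds, for instance, for measurable controls with values in a product $U_1\times\dots\times U_s$ with $0\in U_i$.

We fix arbitrary norms $|\cdot|$ on the spaces $\R^{n_i}$ and put
\[
\|x\|^2=\sum_{i\in\VV}|x_i|^2,\qquad \|x\|_{L_2}^2=\int_0^\infty\|x(t)\|^2\,dt .
\]
Thus $\|x_\II\|_{L_2}^2=\sum_{i\in\II}\|x_i\|_{L_2}^2$. Controls are measured in any fixed norm on $\R^m$, also written $\|\cdot\|$.

\subsection{Optimal Control Problem}

Let $Q=(Q_{ij})_{i,j\in\VV}$ and $R=\operatorname{diag}(R_1,\dots,R_s)$ be symmetric and positive definite. Choose $\mu,M_Q,M_R>0$ such that, for all $x$ and $u$,
\begin{equation}\label{eq:bounds}
\mu\|x\|^2\le x^TQx\le M_Q\|x\|^2,\qquad u^TRu\le M_R\|u\|^2 .
\end{equation}
For Euclidean norms, the upper bounds are equivalent to $\|Qx\|\le M_Q\|x\|$ and $\|Ru\|\le M_R\|u\|$. The optimal control problem (OCP) is to minimize
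\begin{equation}\label{eq:J}
J(x_0,u)=\int_0^\infty x(t)^TQx(t)+u(t)^TRu(t)\,dt,\qquad x(t)=x(t,x_0,u),
\end{equation}
over $u\in\UU$. We assume that a minimizer exists for each $x_0\in\Omega$. We write $u^*$ for any minimizer and $x^*$ for its trajectory.

The graph $\GG$ on $\VV$ joins two distinct nodes $i,j$ exactly when $Q_{ij}\ne0$. Its path distance is $\distG$, with value $\infty$ between different components. For nonempty $\WW\subseteq\VV$ we set $\distG(i,\WW)=\min_{j\in\WW}\distG(i,j)$.

\subsection{Problem Formulation}

The zero trajectory is optimal for $x_0=0$. We move the initial state of one node $i^*$ away from zero and seek a bound on $\|x^*_\WW\|_{L_2}$ that decreases with $\distG(i^*,\WW)$. Its constants should not depend explicitly on $s$ or on the dimensions $n_i$.

\section{Main Result}\label{sec:main}

We use the exponential null-controllability condition of \citet{GS26}.

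\begin{assum}\label{asm}
There exist $C,\sigma>0$ such that every $x_0\in\Omega$ admits a control $u_{x_0}\in\UU$ with
\[
\|x(t,x_0,u_{x_0})\|\le Ce^{-\sigma t}\|x_0\|,\qquad \|u_{x_0}(t)\|\le Ce^{-\sigma t}\|x_0\|\qquad(t\ge0).
\]
\end{assum}

Below, $r^0=1$ and $r^\infty=0$ for $0\le r<1$.

\begin{thm}\label{thm:main}
Let the OCP \eqref{eq:sys}--\eqref{eq:J} satisfy Assumption~\ref{asm}. Let $i^*\in\VV$, and let $x_0\in\Omega$ have $x_{0,i}=0$ for all $i\ne i^*$. Then every optimal trajectory $x^*$ from $x_0$ and every nonempty $\WW\subseteq\VV$ satisfy
\begin{equation}\label{eq:main}
\|x^*_\WW\|_{L_2}\le\Ci\,\theta^{\distG(i^*,\WW)/2}\,|x_{0,i^*}|,
\qquad\text{where}\quad
\theta=1-\frac{\mu}{M_Q},\quad \Ci=C\sqrt{\frac{M_Q+M_R}{2\sigma\mu}} .
\end{equation}
In particular,
\begin{equation}\label{eq:GS}
\|x^*_\WW\|_{L_2}\le S\rho^{\distG(i^*,\WW)}\,|x_{0,i^*}|,
\end{equation}
where $S=2\max\{\Ci,\Cp\}$, $\Cp=2M_Q/\mu$, $\rho=2^{-1/q}$ and $q=\lceil S\rceil^2$.
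\end{thm}

Inequality \eqref{eq:GS} is the estimate of \citet[Theorem~2]{GS26}, with the same constants. Its right-hand side halves over a distance $q\ge16(M_Q/\mu)^2$, which also grows with $\Ci$. The right-hand side of \eqref{eq:main} halves within distance $\lceil 2\ln(2)\,M_Q/\mu\rceil$, regardless of $C$, $\sigma$ and $R$.

\begin{rem}[Conditions \eqref{eq:off} and \eqref{eq:bounds}]\label{rem:conv}
Both conditions are used in the original proof, and neither can be dropped.

(i) \citet{GS26} take $\UU$ to be a suitable space of controls. Their Lemmas~5 and~6 insert the zero control on some nodes while keeping the optimal control on the others, as \eqref{eq:off} permits. To see that such a condition is needed, take $\dot x_i=-x_i+u_i$ for $i=1,2$, with $Q=R=I$, the constraint $u_1=u_2$, and $x_0=(1,0)$. The graph has no edge, so \eqref{eq:GS} would force $x_2^*=0$ and hence $u^*=0$, at cost $1/2$. But $u_1=u_2=-e^{-t}/6$ costs $11/24$.

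(ii) They define $M_Q$ and $M_R$ by $\|Qx\|\le M_Q\|x\|$ and $\|Ru\|\le M_R\|u\|$, and use them as in \eqref{eq:bounds} in their Lemma~4. By the Cauchy--Schwarz inequality this is valid for Euclidean norms and for all norms that dominate them. For arbitrary norms, \eqref{eq:GS} is false with the operator bounds read literally. Take $s=1$, $\dot x=u$ and $Q=R=1$, and let both norms be a quarter of the absolute value. That reading allows $\mu=16$ and $M_Q=M_R=C=\sigma=1$, so that $S=1/2$. However, $x^*(t)=e^{-t}x_0$ has $\|x^*\|_{L_2}=|x_0|/\sqrt2$. With \eqref{eq:bounds}, the theorem holds for all norms.
\end{rem}

\section{Proof of the Main Result}\label{sec:proof}

We work under the hypotheses of Theorem~\ref{thm:main}. For integers $k\ge0$, define the tails, the layers and the squared tail norms by
\[
V_k=\{i\in\VV:\distG(i^*,i)\ge k\},\qquad W_k=V_k\setminus V_{k+1},\qquad a_k=\|x^*_{V_k}\|_{L_2}^2 .
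\]
We bound $a_0$ in Subsection~\ref{sub:init}, compare each tail with its first layer in Subsection~\ref{sub:layer}, and iterate in Subsection~\ref{sub:end}.

\subsection{Size of the total response}\label{sub:init}

\begin{lem}\label{lem:init}
The optimal cost is finite, and $a_0\le\Ci^2|x_{0,i^*}|^2$.
\end{lem}

\begin{proof}
By \eqref{eq:bounds}, optimality, Assumption~\ref{asm} and $\|x_0\|=|x_{0,i^*}|$,
\[
\mu a_0\le J(x_0,u^*)\le J(x_0,u_{x_0})\le(M_Q+M_R)C^2|x_{0,i^*}|^2\int_0^\infty e^{-2\sigma t}\,dt=\mu\Ci^2|x_{0,i^*}|^2 .\qedhere
\]
\end{proof}

\subsection{A tail costs no more than its first layer}\label{sub:layer}

For $\II\subseteq\VV$, let
\[
E(\II)=\int_0^\infty x^*_\II(t)^TQ\,x^*_\II(t)\,dt=\sum_{i,j\in\II}\int_0^\infty x_i^*(t)^TQ_{ij}\,x_j^*(t)\,dt
\]
be the state cost within $\II$. All these integrals are finite because $a_0<\infty$.

\begin{lem}\label{lem:layer}
For every $k\ge0$ we have $E(V_k)\le E(W_k)$.
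\end{lem}

\begin{proof}
Put $B=\VV\setminus V_{k+1}$. The control $u^*_B$ is admissible by \eqref{eq:off}. Its trajectory is $x^*_B$, since the dynamics are decoupled and the nodes in $V_{k+1}$ start at the equilibrium $0$. Its control cost is at most that of $u^*$, since $R$ is block diagonal and positive definite. Optimality of $u^*$ therefore gives $E(\VV)\le E(B)$.

The difference $E(\VV)-E(B)$ consists of the terms $(i,j)$ with at least one index in $V_{k+1}$. Such a term vanishes unless both indices lie in $V_k$, because every neighbor of a node in $V_{k+1}$ belongs to $V_k$. Hence
\[
E(V_k)-E(W_k)=E(\VV)-E(B)\le0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:end}

\begin{proof}
By \eqref{eq:bounds} and Lemma~\ref{lem:layer},
\begin{equation}\label{eq:rec}
\mu a_k\le E(V_k)\le E(W_k)\le M_Q(a_k-a_{k+1}) .
\end{equation}
Thus $a_{k+1}\le\theta a_k$, and Lemma~\ref{lem:init} gives $a_k\le\Ci^2\theta^k|x_{0,i^*}|^2$. Since $\WW\subseteq V_k$ for every integer $0\le k\le\distG(i^*,\WW)$, this proves \eqref{eq:main}. Finally, \eqref{eq:GS} follows because $\Ci\le S$ and $q\ge S\ge4M_Q/\mu$, so that
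\[
\theta^{1/2}\le e^{-\mu/(2M_Q)}\le e^{-2/q}\le\rho .\qedhere
\]
\end{proof}

\begin{rem}[Nearly optimal controls]\label{rem:eps}
The same proof treats nearly optimal controls, a case left open by \citet{GS26}, and then no minimizer needs to exist. Keep the other hypotheses, let $u\in\UU$ satisfy $J(x_0,u)\le\inf_{v\in\UU}J(x_0,v)+\varepsilon$, and define $a_k$ and $E$ from its trajectory $x$. Each of the two uses of optimality loses at most $\varepsilon$. So $a_0-\varepsilon/\mu\le\Ci^2|x_{0,i^*}|^2$, and \eqref{eq:rec} becomes $\mu a_k\le M_Q(a_k-a_{k+1})+\varepsilon$. The latter is equivalent to $a_{k+1}-\varepsilon/\mu\le\theta\,(a_k-\varepsilon/\mu)$. Therefore
\[
\|x_\WW\|_{L_2}^2\le\Ci^2\,\theta^{\distG(i^*,\WW)}|x_{0,i^*}|^2+\varepsilon/\mu .
\]
\end{rem}

\section{Example}\label{sec:example}

We evaluate the two rates for the vehicle chain of \citet[Section~5]{GS26}, who verify Assumption~\ref{asm} for it on bounded sets $\Omega$. Vehicle $i$ has state $x_i=(y_i,v_i)$ and an unconstrained control, and
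\[
\dot y_i=v_i,\quad \dot v_i=-5v_i-10v_i|v_i|+u_i,\qquad
x^TQx=\sum_{i=1}^s\bigl(y_i^2+\tfrac1{10}v_i^2\bigr)+\sum_{i=1}^{s-1}(y_{i+1}-y_i)^2 .
\]
The last sum lies between $0$ and $4\sum_iy_i^2$. In the Euclidean norm we may thus take $\mu=1/10$ and $M_Q=5$ for every $s$. Then $\theta=0.98$, and the bound \eqref{eq:main} halves within $69$ vehicles, whereas \eqref{eq:GS} needs $q\ge40\,000$. In the norm $|x_i|^2=y_i^2+v_i^2/10$ we may take $\mu=1$ and $M_Q=5$. The corresponding distances are $7$ and $q\ge400$. These numbers compare upper bounds, and the actual decay may be faster.

\section{Conclusion}\label{sec:conclusion}

For decoupled, exponentially null-controllable dynamics with positive definite quadratic cost and controls that can be switched off node by node, spatial decay around the zero solution follows from the inequality $E(V_k)\le E(W_k)$. This gives the estimate of Gr\"une and Sperl with a better rate and extends it to nearly optimal controls. The argument needs remote nodes to be able to rest at zero at no cost. Coupled dynamics and nonzero reference trajectories would therefore require a different competitor.

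\end{document}
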